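# Most Robust Loss Functions for Boosting with Many Steps and Finite Contamination

Claude

*Autonomous unpublished manuscript*

**The sensitivity of boosting to outliers depends on its loss function. Kanamori, Takenouchi, Eguchi, and Murata (2007) identified the convex loss that is most robust for a given probability model when the algorithm takes one step from the true predictor and the contamination is infinitesimal. We prove that, in the worst case over the set of hypotheses, the same loss is most robust for every number of steps, even against nonconvex competitors, and we find the exact rate at which the sensitivity grows. We then let the algorithm run to termination from an arbitrary initial predictor under a fixed fraction of outliers. Here the optimum is a different loss, which is explicit and essentially unique. It is optimal at every contamination level and for all measures of error simultaneously.**

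## 1 Introduction

Boosting builds a predictor one weak hypothesis at a time. Adaboost (Freund & Schapire, 1997) and most of its successors do this by coordinate descent on the average of a loss function (Friedman, Hastie, & Tibshirani, 2000). The derivative of the loss is the weight that a sample receives, so the loss decides how far an outlier can pull the predictor.

Kanamori et al. (2007) made the choice of loss an optimization problem, using the methods of robust statistics (Hampel, Ronchetti, Rousseeuw, & Stahel, 1986). Many losses estimate the same conditional probability model, which is indexed by an odd function $\rho$. Their theorem 4 states that, among the sufficiently smooth convex ones, the change-of-risk sensitivity is minimized by the loss $L_\rho$ with
$$L_\rho'(z)=\min\{1,e^{2\rho(z)}\}.\tag{1.1}$$
For the logistic model this is the loss of Madaboost (Domingo & Watanabe, 2000). The theorem concerns a single step, taken from the true predictor, under infinitesimal contamination. Its authors leave open what happens when the initial predictor is far from the truth.

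Robust losses have since been proposed for multiclass problems (Kanamori, 2010). Nonconvex losses were developed by Masnadi-Shirazi and Vasconcelos (2008) and by Li and Bradic (2018), who analyzed influence functions and breakdown. Long and Servedio (2010, 2011) proved limits on the noise that convex losses tolerate. For binary regression in a fixed dimension, Künsch, Stefanski, and Carroll (1989) derived optimal bounded-influence estimators, and Bianco and Yohai (1996) computed bias curves under normal covariates. For deterministic concepts, Blanc (2026) determined the optimal classification error under several kinds of adversarial noise. To our knowledge, the most robust loss for a given probability model has not been identified for more than one boosting step, or for boosting under a fixed positive fraction of outliers.

This letter answers both questions in the worst case over the set of hypotheses. Theorem 2 shows that $L_\rho$ minimizes the change-of-risk sensitivity after any number $M$ of steps. The competitors need not be convex or twice differentiable, and all minimizers are identified. The case $M=1$ contains the theorem of Kanamori et al. For a fixed set of hypotheses the assertion fails already at $M=2$, which is why we take the worst case.

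Theorem 5 treats contamination of any size, in the sense of Huber (1964), and all predictors at which boosting can stop. If the true predictor is bounded by $B$, the optimal loss is given by
$$L_{\rho,B}'(z)=\frac{1}{\max\{B-z,\ e^{-2\rho(z)}(B+z)\}}.\tag{1.2}$$
Every pattern of errors that outliers can produce under this loss can be produced under any other loss for the same model. Under every loss that is not equivalent to it, they can produce strictly more. In particular, $L_\rho$ is no longer optimal. It reappears as the limit $B\to\infty$.

Sections 2 and 3 fix the algorithm and the class of losses. Section 4 treats infinitesimal contamination, and section 5 treats finite contamination, including finite samples. Section 6 works out the logistic model, and section 7 concludes. The proofs of the theorems are in the appendices.

## 2 Boosting Algorithms

Let $\mathcal X$ be an input space and $\mathcal H=\{h_t\}$ a finite or countable set of hypotheses $\mathcal X\to\{1,-1\}$. All functions are assumed measurable. We write $\mathcal S[\mathcal H]$ for the set of sums $\sum_t\alpha_th_t$ with $\|\alpha\|_1<\infty$. A predictor is a bounded function $G:\mathcal X\to\mathbb R$. For a distribution $Q$ of $(x,y)\in\mathcal X\times\{1,-1\}$, the risk of $G$ and the *edge* of a bounded function $h$ at $G$ are
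$$R_L(Q,G)=E_Q[L(-yG(x))],\qquad e_L(Q,G,h)=E_Q[L'(-yG(x))\,y\,h(x)].$$
The edge is minus the derivative of the risk in the direction $h$.

Starting from $H^{(0)}$, boosting repeats two operations for $m=1,2,\dots$

1. The weak learner chooses $h^{(m)}\in\mathcal H$. It is *exact* if it maximizes the absolute edge at $H^{(m-1)}$.
2. The predictor becomes $H^{(m)}=H^{(m-1)}+\alpha^{(m)}h^{(m)}$. Here $\alpha^{(m)}$ is the first stationary point of $\alpha\mapsto R_L(Q,H^{(m-1)}+\alpha h^{(m)})$ reached by descending from zero. If the edge is zero, then $\alpha^{(m)}=0$.

When $\mathcal H=-\mathcal H$, an exact weak learner minimizes the weighted error. When $L$ is convex, the second operation is exact line search.

## 3 Loss Functions and Conditional Probabilities

Throughout, $\rho$ is an odd, continuously differentiable function with $\rho'>0$, and
$$F(z)=\frac1{1+e^{-2\rho(z)}}.$$
Thus $F'>0$ and $F(-z)=1-F(z)$.

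**Definition 1** (Loss Functions for $\rho$). *The class $\mathcal L_\rho$ consists of the continuously differentiable functions $L:\mathbb R\to\mathbb R$ with $L'>0$ and $L'(z)=e^{2\rho(z)}L'(-z)$.*

This class contains all the competitors allowed by Kanamori et al. (2007). For $\rho(z)=z$ it contains the losses of Adaboost, Logitboost, and Madaboost, and also the nonconvex loss $F(z)^2$ of Masnadi-Shirazi and Vasconcelos (2008). We call two losses *equivalent* if their derivatives are proportional. Equivalent losses give the same algorithm.

**Definition 2** (Problem). *A problem is a quadruple $(\mathcal X,\mu,H,\mathcal H)$, where $\mu$ is a probability measure on $\mathcal X$ and $H$ is a predictor. Its clean distribution $P$ draws $x$ from $\mu$ and then sets $y=1$ with probability $F(H(x))$. The law of $H(x)$ under $\mu$ is denoted by $\nu$.*

We allow $H$ to be an offset, so the model searched by boosting is $H+\mathcal S[\mathcal H]$. If $H\in\mathcal S[\mathcal H]$, this is just $\mathcal S[\mathcal H]$.

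Put $v_L(z)=L'(z)+L'(-z)$ and $w_L=F'v_L$. The next lemma is the usual representation of a proper loss by a weight function (see Reid & Williamson, 2010).

**Lemma 1.** *For $L\in\mathcal L_\rho$ we have $L'=Fv_L$, and*
$$e_L(P,G,h)=-E_\mu\big[v_L(G)\{F(G)-F(H)\}h\big],\tag{3.1}$$
$$R_L(P,G)-R_L(P,H)=E_\mu[d_L(H,G)],\qquad d_L(s,g)=\int_s^g v_L(z)\{F(z)-F(s)\}\,dz.\tag{3.2}$$

**Proof.** The identity $L'=Fv_L$ restates definition 1. Since $v_L$ is even, the derivative in $g$ of $F(s)L(-g)+F(-s)L(g)$ is $v_L(g)\{F(g)-F(s)\}$. Both formulas follow. ∎

We call the left side of equation 3.2 the *change of risk*. It will be measured with a loss $L_0\in\mathcal L_\rho$, which may differ from the loss $L$ used for training.

## 4 Robust Loss Functions for Many Steps

### 4.1 Influence of an Outlier

Fix a problem and an outlier $(\tilde x,\tilde y)$, and let $Q_\varepsilon=(1-\varepsilon)P+\varepsilon\delta_{(\tilde x,\tilde y)}$. Run boosting on $Q_\varepsilon$ from $H^{(0)}=H$ along a sequence $h^{(1)},\dots,h^{(M)}$, and call the iterates $H^{(m)}_\varepsilon$. Define
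$$C_L=\int w_L\,d\nu,\qquad \pi_L(dx)=\frac{w_L(H(x))}{C_L}\,\mu(dx),\qquad p=\tilde y\,L'(-\tilde yH(\tilde x)).$$
Starting from $f_0=0$, let
$$r_m(h)=h(\tilde x)-E_{\pi_L}[f_{m-1}h],\qquad f_m=f_{m-1}+r_m(h^{(m)})\,h^{(m)}.\tag{4.1}$$
This recursion is coordinate descent on a quadratic function, as in boosting with the squared loss (Bühlmann & Yu, 2003).

**Theorem 1.** *Let $L,L_0\in\mathcal L_\rho$. For small $\varepsilon$ all $M$ steps are well defined. Uniformly in $x$ and $h$,*
$$H^{(m)}_\varepsilon=H+\frac{\varepsilon p}{C_L}f_m+o(\varepsilon),\qquad e_L(Q_\varepsilon,H^{(m-1)}_\varepsilon,h)=\varepsilon p\,r_m(h)+o(\varepsilon).\tag{4.2}$$
*The $M$-step change-of-risk function is*
$$\psi:=\lim_{\varepsilon\to+0}\frac{R_{L_0}(P,H^{(M)}_\varepsilon)-R_{L_0}(P,H)}{\varepsilon^2}=\frac{p^2}{2C_L^2}\,E_\mu[w_{L_0}(H)f_M^2].\tag{4.3}$$

The proof is in appendix A.

To describe the weak learner, fix $\theta\in[0,1]$. We call the sequence *$\theta$-greedy* at $\tilde x$ if
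$$|r_m(h^{(m)})|\ge\theta\sup_{h\in\mathcal H}|r_m(h)|,\qquad m=1,\dots,M.$$
By equation 4.2, this says that each absolute edge is at least $\theta$ times the best one, up to $o(\varepsilon)$. The value $\theta=1$ describes an exact weak learner with ties of first order broken arbitrarily. The value $\theta=0$ allows any weak learner. All results of this section hold for each $\theta$, and we omit it from the notation.

**Definition 3** ($M$-Step Sensitivity). *For a given problem, $\gamma^M_{L_0}(L)$ is the $P$-essential supremum over $(\tilde x,\tilde y)$ of the supremum of $\psi$ over $\theta$-greedy sequences, an empty supremum being zero. The supremum of $\gamma^M_{L_0}(L)$ over all problems with a given law $\nu$ is denoted by $\Gamma^M_{L_0}(L,\nu)$.*

Let $k_L=\max_{z\in\operatorname{supp}\nu}L'(|z|)$, which is the essential supremum of $|p|$. For $M=1$ every hypothesis is greedy and $f_1^2=1$. Hence, for every problem,
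$$\gamma^1_{L_0}(L)=\Gamma^1_{L_0}(L,\nu)=\frac{k_L^2\,C_{L_0}}{2C_L^2}.$$
This is the change-of-risk sensitivity of Kanamori et al. (2007). For $\theta=0$ and any $M$, requiring $H\in\mathcal S[\mathcal H]$ does not change $\Gamma^M_{L_0}$, since the digits of a binary expansion of $H$ can be added to $\mathcal H$.

### 4.2 Most B-Robust Loss Functions

Define the relative weight $\omega_L(z)=L'(|z|)/k_L$, which is at most one on $\operatorname{supp}\nu$. Since $v_L(z)=L'(|z|)/F(|z|)$, we have
$$\frac{w_L}{k_L}=\omega_L\,w_{L_\rho},\qquad c_L:=\frac{C_L}{k_L}=\int\omega_L\,w_{L_\rho}\,d\nu.\tag{4.4}$$

**Theorem 2.** *Let $\nu$ have compact support, let $M\ge1$, and let $L_0,L_1,L_2\in\mathcal L_\rho$. If $\omega_{L_1}\le\omega_{L_2}$ on $\operatorname{supp}\nu$, then*
$$\Gamma^M_{L_0}(L_1,\nu)\ \ge\ \frac{c_{L_2}}{c_{L_1}}\,\Gamma^M_{L_0}(L_2,\nu)\ \ge\ \Gamma^M_{L_0}(L_2,\nu).\tag{4.5}$$
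*In particular, $L_\rho$ minimizes $\Gamma^M_{L_0}(\cdot,\nu)$ over $\mathcal L_\rho$. A loss $L$ is a minimizer if and only if $L'(|z|)$ is constant on $\operatorname{supp}\nu$.*

The proof is in appendix B. For one step, the loss enters only through the number $c_L$. For more steps it also changes the correlations between hypotheses, and therefore the hypotheses that are chosen. We avoid solving the recursion by coupling the two algorithms: from any run under $L_2$ we construct a run under $L_1$ with the same correlations and larger steps.

The growth in $M$ can also be found exactly. The proof is in appendix C.

**Theorem 3.** *Let $L,L_0\in\mathcal L_\rho$ and $\Lambda=\max_{\operatorname{supp}\nu}v_{L_0}/v_L$. Then*
$$\Gamma^M_{L_0}(L,\nu)\le M\,\frac{k_L^2\Lambda}{2C_L},\qquad \lim_{M\to\infty}\frac{\Gamma^M_{L_0}(L,\nu)}{M}=\frac{k_L^2\Lambda}{2C_L}.$$
*If $L_0=L$, the inequality is an equality for every $M$.*

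For $L_0=L$, theorem 3 gives $\Gamma^M_L(L,\nu)/\Gamma^M_L(L_\rho,\nu)\to c_{L_\rho}/c_L$. So, with $L_2=L_\rho$, the factor in inequality 4.5 is the best one valid for all $M$ and $L_0$.

## 5 Robust Loss Functions for Finite Contamination

In this section we assume that $\rho(z)\to\infty$ as $z\to\infty$, and we fix $B>0$. A *contaminated problem* consists of a problem with $|H|\le B$ on all of $\mathcal X$ and a training distribution
$$Q=(1-\varepsilon)P+\varepsilon N,$$
where $N$ is an arbitrary distribution on $\mathcal X\times\{1,-1\}$ and $0<\varepsilon<1$. We write $\kappa=\varepsilon/(1-\varepsilon)$.

### 5.1 Terminal Predictors

Boosting stops when no hypothesis has a nonzero edge. If the initial predictor is arbitrary, any such point can be its output.

**Definition 4** (Error Set). *A predictor $G\in H+\mathcal S[\mathcal H]$ is terminal for $L$ if $e_L(Q,G,h)=0$ for all $h\in\mathcal H$. The error set $\mathcal E_L(\nu,\varepsilon)$ is the set of joint laws of $(H(x),G(x))$ under $\mu$, taken over all contaminated problems with the given $\nu$ and $\varepsilon$ and all their terminal predictors.*

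For convex $L$, the terminal predictors are exactly the global minimizers of the contaminated risk over the model. The joint law of $(H,G)$ determines every change of risk, the excess classification error, and every $L^q(\mu)$ distance between $F(G)$ and $F(H)$.

Let $\mathcal P_\nu$ be the set of compactly supported laws on $\mathbb R^2$ with first marginal $\nu$, and put
$$J_L(s,g)=v_L(g)\{F(g)-F(s)\}(g-s)\ \ge 0.$$

**Theorem 4.** *Let $L\in\mathcal L_\rho$, and let $\nu$ be a law on $[-B,B]$. A law $\Pi\in\mathcal P_\nu$ belongs to $\mathcal E_L(\nu,\varepsilon)$ if and only if*
$$\int J_L\,d\Pi\le\kappa\,L'(z)(B-z)\quad\text{for some }z\in\mathbb R.\tag{5.1}$$

The proof is in appendix D. Necessity comes from testing stationarity in the direction $G-H$. This device is familiar for generalized linear models (Kakade, Kalai, Kanade, & Shamir, 2011), and Blanc (2026) uses a related linear inequality for malicious noise. Sufficiency shows that this one test captures the only constraint.

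### 5.2 Uniformly Most Robust Loss Functions

Theorem 4 measures an outlier by $L'(z)(B-z)$. This is its weight multiplied by the distance through which it can have moved the predictor at its own location. We look for the largest weight function for which this product is at most one. Define the positive, even function
$$b(z)=\max\{F(z)(B-z),\ F(-z)(B+z)\}.$$
The loss in equation 1.2 has $L'_{\rho,B}=F/b$, so it belongs to $\mathcal L_\rho$. Its function $J_L$ is
$$D(s,g)=\frac{\{F(g)-F(s)\}(g-s)}{b(g)}.$$

**Theorem 5.** *For every law $\nu$ on $[-B,B]$, every $\varepsilon\in(0,1)$, and every $L\in\mathcal L_\rho$,*
$$\mathcal E_{L_{\rho,B}}(\nu,\varepsilon)=\Big\{\Pi\in\mathcal P_\nu:\int D\,d\Pi\le\kappa\Big\}\ \subseteq\ \mathcal E_L(\nu,\varepsilon).$$
*The inclusion is strict unless $L$ is equivalent to $L_{\rho,B}$.*

The proof is in appendix E. It follows that $L_{\rho,B}$ minimizes the worst case of every measure of error that depends on the joint law of $(H,G)$. The loss depends on neither $\varepsilon$, $\nu$, nor the measure of error. As $B\to\infty$, the function $BL'_{\rho,B}$ converges locally uniformly to $L'_\rho$.

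One might suspect that nonconvex competitors lose only because of offsets or unfavorable starting points. The next theorem excludes this, to first order in $\varepsilon$ and in the worst case over $\nu$. Let $\bar G$ be $G$ clipped to $[-B,B]$, and set
$$\gamma^*_{L_0}=\sup\Big\{\frac{d_{L_0}(s,g)}{D(s,g)}:\ s,g\in[-B,B],\ s\ne g\Big\}.$$
This number is finite by equation 3.2.

**Theorem 6.** *Let $L_0\in\mathcal L_\rho$.*

1. *In every contaminated problem, every terminal predictor $G$ for $L_{\rho,B}$ satisfies $R_{L_0}(P,\bar G)-R_{L_0}(P,H)\le\gamma^*_{L_0}\kappa$.*
2. *Let $a<\gamma^*_{L_0}$. For each sufficiently small $\varepsilon$ there is a single contaminated problem, with $H\in\mathcal S[\mathcal H]$, on which the following holds for every $L\in\mathcal L_\rho$. Boosting from $H^{(0)}=0$ with an exact weak learner stops at a predictor $G=\bar G$ with $R_{L_0}(P,G)-R_{L_0}(P,H)\ge a\kappa$.*

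The proof is in appendix F.

### 5.3 Convergence and Finite Samples

The loss $L_{\rho,B}$ need not be convex, but its guarantee requires only stationarity. The algorithm of section 2 therefore attains it from any starting point.

**Theorem 7.** *Consider a contaminated problem in which $\mathcal H$ is finite and linearly independent in $L^2(\mu)$. Suppose that the weak learner always attains a fixed fraction $\theta>0$ of the largest absolute edge. Then boosting under $L_{\rho,B}$ is well defined for every $H^{(0)}\in H+\mathcal S[\mathcal H]$, and*
$$\limsup_{m\to\infty}E_\mu[D(H,H^{(m)})]\le\kappa.$$

For general $\mathcal H$ and finite samples we use the update of Frank and Wolfe (1956). Fix $H^{(0)}$ and $A$ such that $H-H^{(0)}=\sum_t\beta_th_t$ with $\|\beta\|_1\le A$. Draw $n$ independent samples from $P$. An adversary inspects them and inserts at most $\kappa n$ arbitrary samples. Let $\widehat Q$ be the empirical distribution of the result, and let $L=L_{\rho,B}$.

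For $m=1,\dots,M$, the weak learner returns $h^{(m)}\in\mathcal H\cup-\mathcal H$ whose edge at $H^{(m-1)}$ under $\widehat Q$ is within $\tau$ of the supremum. Put
$$U_m=H^{(0)}+Ah^{(m)}-H^{(m-1)},\qquad \eta_m=e_L(\widehat Q,H^{(m-1)},U_m),\qquad H^{(m)}=H^{(m-1)}+\frac{U_m}{\sqrt M}.$$
The output $\widehat H$ is the iterate $H^{(m-1)}$ for which $\eta_m$ is smallest.

**Theorem 8.** *Suppose that $|H|\le B$. Let $K$ bound both $L'_{\rho,B}$ and its Lipschitz constant on $[-B-2A,B+2A]$, and put $c=KA(1+2A)$. Let $\mathfrak R_n=E\sup_{h\in\mathcal H}|n^{-1}\sum_i\sigma_ih(x_i)|$, with independent $x_i\sim\mu$ and independent uniform signs $\sigma_i$. With probability at least $1-\delta$,*
$$E_\mu[D(H,\widehat H)]\le\kappa+(1+\kappa)\Big(A\tau+\frac c{\sqrt M}\Big)+2c\,\mathfrak R_n+c\sqrt{\frac{8\log(1/\delta)}n}.$$

Both proofs are in appendix G. The leading term is the exact constant of theorem 5. The distance from the initial predictor to the truth affects only the remaining terms, although $K$ can be exponentially large in $A$ and $B$.

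## 6 Illustrative Examples

We take $\rho(z)=z$. Adaboost uses $e^z$, Logitboost uses $\log(1+e^{2z})$, and Madaboost uses $L_\rho$.

**Example 1** (Ordering of the Standard Losses). Let $z_0=\max_{\operatorname{supp}\nu}|z|$. The relative weights of the three losses satisfy
$$e^{|z|-z_0}\le\frac{F(|z|)}{F(z_0)}\le1\qquad(|z|\le z_0),$$
because $e^{-z}F(z)=1/(2\cosh z)$ decreases for $z\ge0$. By theorem 2, Madaboost has a smaller $\Gamma^M_{L_0}$ than Logitboost, and Logitboost a smaller one than Adaboost, for every $M$ and $L_0$. Both comparisons are strict unless $|H|$ is almost surely constant.

**Example 2** (A Fixed Set of Hypotheses). Let $\mathcal X$ have two points, with $H=(\log4,\log2)$ and $\mathcal H=\{(1,1),(1,-1)\}$. Choose $\mu$ so that $\pi_{L_\rho}=(4/5,1/5)$, and take $L_0=L_\rho$ and $M=2$. Let $t$ be the inner product of the two hypotheses under $\pi_L$. If both are used, recursion 4.1 gives $|f_2|=(2-t,t)$ for an outlier at the first point and $|f_2|=(t,2+t)$ for an outlier at the second. If one is repeated, $|f_2|=1$.

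Madaboost has $t=3/5$. Adaboost has relative weights $(1,1/2)$, so $t=7/9$ and $c_L=\frac9{10}C_{L_\rho}$. Equation 4.3 gives
$$2C_{L_\rho}\,\gamma^2_{L_0}(L_\rho)=\frac{41}{25}=1.64,\qquad 2C_{L_\rho}\,\gamma^2_{L_0}(e^z)=\frac{10660}{6561}<1.63.$$
Thus theorem 2 would be false for a fixed set of hypotheses, even with convex losses and $H\in\mathcal S[\mathcal H]$.

**Example 3** (Size of the Gain). Equation 1.2 becomes
$$L'_{\rho,B}(z)=\begin{cases}1/(B-z),& z\le B\tanh z,\\ e^{2z}/(B+z),& z>B\tanh z.\end{cases}$$
For a loss $L$, take the supremum of the change of risk of $\bar G$ over all contaminated problems and terminal predictors. Let $\gamma^\infty_{L_0}(L)$ be the lower limit of this supremum divided by $\kappa$, as $\varepsilon\to0$. By theorem 6, $\gamma^\infty_{L_0}(L_{\rho,B})=\gamma^*_{L_0}$.

Apply theorem 4 with $\nu=\delta_s$, letting $G=g$ with probability $\kappa L'(z)(B-z)/J_L(s,g)$ and $G=s$ otherwise. Letting $\varepsilon\to0$ and then $s\to g$ gives
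$$\gamma^\infty_{L_0}(L)\ge\frac{L'(z)(B-z)\,L_0'(g)}{2L'(g)}\qquad(z\le B,\ |g|\le B).\tag{6.1}$$

First let $L_0(z)=e^z$ and $B\ge1/2$. Direct integration gives
$$\frac{d_{L_0}(s,g)}{D(s,g)}=\max\{e^g(B-g),\,e^{-g}(B+g)\}\,\frac{\tanh((g-s)/2)}{g-s},$$
so $\gamma^*_{L_0}=e^{B-1}/2$. With $z=0$ and $g=B$, inequality 6.1 gives at least $Be^B/2$ for Madaboost and at least $Be^B/4$ for Logitboost. Madaboost therefore exceeds the optimum by a factor of at least $eB$.

Next let $L_0(z)=\log(1+e^{2z})$, so that the change of risk is the Kullback-Leibler divergence. Here $v_{L_0}=2$, and $\gamma^*_{L_0}\le2\max_{|g|\le B}b(g)\le2B$. With $z=B-1$ and $g=0$, inequality 6.1 gives at least $e^{B-1}/2$ for Adaboost. Each of the three standard losses thus misses the optimum by an unbounded factor in one of these two risks.

## 7 Conclusion

The loss of Kanamori et al. (2007) remains most robust against infinitesimal contamination after any number of boosting steps, in the worst case over the hypotheses, and nonconvex losses do not improve on it. Under finite contamination, the effect of an outlier depends on how far it has moved the predictor as well as on its weight. Accounting for this distance leads to $L_{\rho,B}$, whose error set is contained in that of every other loss for the same model.

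Our comparisons are among loss functions used by a descent algorithm. They make no claim about global minimizers of nonconvex risks or about estimators of other kinds. The loss $L_{\rho,B}$ also requires a bound on the true predictor, and choosing that bound from contaminated data remains open.

## Appendix A: Proof of Theorem 1

The functions $v_L$, $F'$, and $L'$ are uniformly continuous on bounded sets. By equation 3.1,
$$\varepsilon^{-1}e_L(Q_\varepsilon,H+\varepsilon f,h)=p\,h(\tilde x)-C_LE_{\pi_L}[fh]+o(1),\tag{A.1}$$
uniformly over hypotheses $h$ and over any uniformly bounded family of functions $f$.

Suppose that the expansion of $H^{(m-1)}_\varepsilon$ in equation 4.2 holds, as it does for $m=1$. Then equation A.1 gives the expansion of the edges. It also shows that
$$\varepsilon^{-1}e_L\big(Q_\varepsilon,\,H^{(m-1)}_\varepsilon+\varepsilon ah^{(m)},\,h^{(m)}\big)\longrightarrow C_L(a^*-a),\qquad a^*=\frac{p\,r_m(h^{(m)})}{C_L},$$
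uniformly for $a$ in $I=[-|a^*|-1,|a^*|+1]$. The left side is continuous in $a$. For small $\varepsilon$ it is positive at the left end of $I$ and negative at the right end. Descent from zero therefore meets a stationary point in $I$, and all stationary points in $I$ tend to $a^*$. Hence $\alpha^{(m)}=\varepsilon a^*+o(\varepsilon)$, which completes the induction.

Finally, $d_{L_0}(s,s+t)=\frac12w_{L_0}(s)t^2+o(t^2)$ uniformly for bounded $s$. Equation 4.3 now follows from equation 3.2. ∎

## Appendix B: Proof of Theorem 2

Rescale the losses so that $k_{L_1}=k_{L_2}=1$, and write $w_i,C_i,\pi_i$ for the quantities belonging to $L_i$. By equation 4.4, $w_1\le w_2$ on $\operatorname{supp}\nu$, and $C_i=c_{L_i}$ for $i=1,2$.

**A run under $L_2$.** Take a problem $(\mathcal X,\mu,H,\mathcal H)$ with law $\nu$ and a number $0<a<\gamma^M_{L_0}(L_2)$. There are only countably many sequences of length $M$. So there are a sequence $h^{(1)},\dots,h^{(M)}$, signs $\sigma_1,\dots,\sigma_M$, and a set of outliers of positive probability on which the sequence is $\theta$-greedy, $h^{(m)}(\tilde x)=\sigma_m$ for all $m$, and $\psi>a$. In particular,
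$$S=\{x:h^{(m)}(x)=\sigma_m\text{ for all }m\}$$
has $\mu(S)>0$. The functions $f_m$ and the numbers $r_m(h^{(j)})$ are the same for all $\tilde x\in S$. Since $|p|\le1$ almost surely, equation 4.3 gives
$$E_\mu[w_0(H)f_M^2]>2aC_2^2.\tag{B.1}$$

**The coupled problem.** Fix $0<t<C_1/C_2\le1$, and let
$$\zeta=\frac{\pi_2-t\pi_1}{1-t}.$$
This is a probability measure with a positive density with respect to $\mu$, because $w_2/C_2-tw_1/C_1\ge w_1(1/C_2-t/C_1)>0$. Hence $\zeta(S)>0$. Let
$$\mathcal X'=\mathcal X\times\mathcal X\times\{0,1\},\qquad \mu'=\mu\otimes\zeta\otimes\mathrm{Bernoulli}(t),\qquad H'(x,x',\xi)=H(x).$$
Then $H'$ has law $\nu$. Define $T(x,x',1)=x$ and $T(x,x',0)=x'$, and let $\mathcal H'=\{h^{(m)}\circ T:m\le M\}$.

In the new problem, the weighted measure for $L_1$ is $\pi_1'=\pi_1\otimes\zeta\otimes\mathrm{Bernoulli}(t)$. The images of $\pi_1'$ and $\mu'$ under $T$ are
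$$T_*\pi_1'=t\pi_1+(1-t)\zeta=\pi_2,\qquad T_*\mu'=t\mu+(1-t)\zeta\ge t\mu.\tag{B.2}$$

**The run under $L_1$.** Take an outlier whose input is mapped into $S$ by $T$, and use the sequence $h^{(m)}\circ T$. By the first identity in equation B.2 and induction on $m$, recursion 4.1 for $L_1$ gives
$$r_m'(h^{(j)}\circ T)=r_m(h^{(j)}),\qquad f_m'=f_m\circ T.$$
The new sequence is therefore $\theta$-greedy in $\mathcal H'$.

For $0<\delta<1$, the set $\{x:L_1'(|H(x)|)>1-\delta\}\times S\times\{0\}$ has positive $\mu'$-measure and is mapped into $S$. On this set choose the label so that $-\tilde yH'=|H'|$. Equations 4.3, B.2, and B.1 give
$$\Gamma^M_{L_0}(L_1,\nu)\ge\frac{(1-\delta)^2}{2C_1^2}\,E_{\mu'}\big[w_0(H')(f_M\circ T)^2\big]\ge\frac{(1-\delta)^2\,t}{2C_1^2}\,E_\mu[w_0(H)f_M^2]\ge(1-\delta)^2\,t\,a\,\frac{C_2^2}{C_1^2}.$$
In the second inequality we kept only the event $\xi=1$, on which $H'=H\circ T$. Let $\delta\to0$ and $t\to C_1/C_2$, and take the supremum over $a$ and over the original problem. This proves inequality 4.5.

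**Minimizers.** Since $\omega_L\le1=\omega_{L_\rho}$ on $\operatorname{supp}\nu$, the loss $L_\rho$ is a minimizer. Its sensitivity is positive, as a problem with one hypothesis shows, and it is finite because $\|f_M\|_\infty\le2^M$. If $\omega_L=1$ on $\operatorname{supp}\nu$, inequality 4.5 applies in both directions, so $L$ is also a minimizer. Otherwise continuity gives $c_L<c_{L_\rho}$, and $L$ is strictly worse. ∎

## Appendix C: Proof of Theorem 3

Put $t_m=E_{\pi_L}[f_{m-1}h^{(m)}]$. Recursion 4.1 and $h^{(m)}(\tilde x)^2=1$ give
$$E_{\pi_L}[f_m^2]=E_{\pi_L}[f_{m-1}^2]+1-t_m^2.$$
Hence $E_{\pi_L}[f_M^2]\le M$. The upper bound follows on writing equation 4.3 as
$$\psi=\frac{p^2}{2C_L}\,E_{\pi_L}\Big[\frac{v_{L_0}(H)}{v_L(H)}\,f_M^2\Big].\tag{C.1}$$

For the lower bound, fix $0<\delta<1$. Equip $\operatorname{supp}\nu\times[0,1]$ with the product of $\nu$ and the uniform measure, and let $H$ be the first coordinate. Then $\pi_L$ has no atoms. It gives positive mass to both
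$$Z_1=\{v_{L_0}(H)/v_L(H)>(1-\delta)\Lambda\}\quad\text{and}\quad Z_2=\{L'(|H|)>(1-\delta)k_L\}.$$
Choose a power of two $n$ such that both masses are at least $1/n$. Partition the space into sets $S_1,\dots,S_n$ of $\pi_L$-mass $1/n$, where $S_1$ is the disjoint union of a subset of $Z_1$ of mass $(1-\delta)/n$ and a subset of $Z_2$ of mass $\delta/n$.

Let $q=\lfloor M/n\rfloor$, and append independent uniform signs $\xi_1,\dots,\xi_{q+1}$ to the input. Let $W$ be an $n\times n$ Hadamard matrix whose first column consists of ones. Define
$$h_{l,i}=\xi_l\sum_{j=1}^nW_{ij}\,1_{S_j},\qquad l\le q+1,\ i\le n.$$
These hypotheses are orthonormal under $\pi_L$, and $\sum_ih_{l,i}=n\xi_l1_{S_1}$. Let $\mathcal H$ consist of the first $M$ of them in lexicographic order, and use them in that order.

Take an outlier in $S_1\cap Z_2$ with all $\xi_l=1$ and with $-\tilde yH=|H|$. Such outliers have positive probability, and all hypotheses equal one there. By orthonormality, $r_m(h^{(j)})$ is zero for $j<m$ and one for $j\ge m$. So the sequence is $1$-greedy, and $f_M=\sum_mh^{(m)}$. Products of terms with different $l$ have mean zero in equation C.1. Keeping only the $q$ complete blocks, we get
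$$\psi\ge\frac{(1-\delta)^2k_L^2}{2C_L}\cdot qn^2\cdot\frac{(1-\delta)^2\Lambda}{n}.$$
Since $qn/M\to1$ and $\delta$ is arbitrary, the limit follows.

If $L_0=L$, use $M$ independent uniform signs as the hypotheses. Then $E_{\pi_L}[f_M^2]=M$, and equation C.1 gives equality. ∎

## Appendix D: Proof of Theorem 4

We first express a bounded function through hypotheses whose conditional means are multiples of that function. Let $\mathcal U=[0,1)^{\mathbb N}$ carry the product of uniform measures.

**Lemma 2.** *There are functions $\chi_t:[-1,1]\times\mathcal U\to\{1,-1\}$ and positive numbers $\beta_t$ with $\sum_t\beta_t=2$ such that $\sum_t\beta_t\chi_t(\Delta,u)=\Delta$ for all $(\Delta,u)$. For each $t$, the function $\Delta\mapsto\int\chi_t(\Delta,u)\,du$ is either the identity or zero.*

**Proof.** Put $\Delta_0=\Delta$. Given $\Delta_j\in[-1,1]$, for $i=0,1,2,3$ let $\chi_{j,i}=1$ if the fractional part of $u_j+i/4$ is less than $(1+\Delta_j)/2$, and let $\chi_{j,i}=-1$ otherwise. The number of positive signs differs from $2(1+\Delta_j)$ by at most one. So the average $\bar\chi_j$ of the four signs is within $1/2$ of $\Delta_j$, and
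$$\Delta_{j+1}=2(\Delta_j-\bar\chi_j)\in[-1,1].$$
Telescoping gives $\Delta=\sum_{j\ge0}2^{-j}\bar\chi_j$. Given $u_0,\dots,u_{j-1}$, each $\chi_{j,i}$ has mean $\Delta_j$, and $\Delta_{j+1}$ has mean zero. Thus $\chi_{0,i}$ has mean $\Delta$, and all later signs have mean zero. ∎

**Proof of Theorem 4.** For a predictor $G$ define
$$\phi_G(x,y)=L'(-yG(x))\,y\,\{H(x)-G(x)\}.$$
By equation 3.1 and $|H|\le B$,
$$E_P[\phi_G]=E_\mu[J_L(H,G)],\qquad \phi_G(x,y)\ge-L'(z)(B-z)\quad\text{for }z=-yG(x).\tag{D.1}$$

Suppose that $G$ is terminal. The function $H-G$ is a uniformly convergent combination of hypotheses, so $E_Q[\phi_G]=0$. Therefore
$$E_\mu[J_L(H,G)]=-\kappa E_N[\phi_G]\le\kappa\max_{|z|\le\|G\|_\infty}L'(z)(B-z),$$
which is condition 5.1.

Conversely, suppose that condition 5.1 holds. Its left side is nonnegative, and its right side is continuous in $z$ and vanishes at $z=B$. We may therefore choose $z$ to give equality. Let
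$$\mathcal X=\big(\operatorname{supp}\Pi\cup\{(B,z)\}\big)\times\mathcal U,\qquad H(s,g,u)=s,\qquad G(s,g,u)=g,$$
and let $\mu$ be the product of $\Pi$ and the measure on $\mathcal U$. Under $N$, let $(s,g)=(B,z)$ and $y=-1$, with $u$ uniform. Then
$$E_Q[\phi_G]=(1-\varepsilon)\int J_L\,d\Pi-\varepsilon L'(z)(B-z)=0.$$

Choose $A>\|H-G\|_\infty$, and let $\mathcal H$ consist of the functions $h_t=\chi_t((s-g)/A,u)$. By lemma 2, $G\in H+\mathcal S[\mathcal H]$. Under $Q$ the coordinate $u$ is independent of $(s,g,y)$. Integrating over $u$ first shows that the edge of each $h_t$ is either zero or $E_Q[\phi_G]/A=0$. So $G$ is terminal, and $(H,G)$ has law $\Pi$. ∎

## Appendix E: Proof of Theorem 5

We have $L'_{\rho,B}(z)(B-z)\le1$ for all $z$, with equality at $z=0$. Theorem 4 therefore gives the stated form of $\mathcal E_{L_{\rho,B}}$.

For a general loss $L$, put
$$\lambda(g)=v_L(g)\,b(g)=\max\{L'(g)(B-g),\ L'(-g)(B+g)\}.$$
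Then $J_L(s,g)=\lambda(g)D(s,g)$, and every value of $\lambda$ has the form $L'(z)(B-z)$. If $\int D\,d\Pi\le\kappa$, then $\int J_L\,d\Pi\le\kappa\max\lambda(g)$, where the maximum is over the compact support of $\Pi$. By theorem 4, $\Pi\in\mathcal E_L(\nu,\varepsilon)$.

Suppose that $L$ is not equivalent to $L_{\rho,B}$. Then $\lambda$ is not constant, and we can choose $g_0,g_*$ with $\lambda(g_0)<\lambda(g_*)$. Moving $g_0$ slightly if necessary, we may assume that $a_0=\int D(s,g_0)\,\nu(ds)>0$. For $g\ge B\ge|s|$,
$$D(s,g)=\frac{F(g)-F(s)}{F(-g)}\cdot\frac{g-s}{g+B},\tag{E.1}$$
which tends to infinity as $g\to\infty$, uniformly in $s$. Choose $g_1$ with $a_1=\int D(s,g_1)\,\nu(ds)>2\kappa$.

Let $\Pi_t$ be the law obtained by drawing $s$ from $\nu$ and, by an independent choice, setting $g$ equal to $s$, $g_0$, or $g_1$ with probabilities $1-t$, $t/2$, and $t/2$. Then
$$\int D\,d\Pi_t=\frac t2(a_0+a_1),\qquad \int J_L\,d\Pi_t=\frac t2\{\lambda(g_0)a_0+\lambda(g_1)a_1\}.$$
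At $t_0=2\kappa/(a_0+a_1)<1$, the first integral equals $\kappa$, and the second is strictly less than $\kappa\max\{\lambda(g_*),\lambda(g_1)\}$. For $t$ slightly larger than $t_0$, the law $\Pi_t$ thus lies in $\mathcal E_L(\nu,\varepsilon)$ but not in $\mathcal E_{L_{\rho,B}}(\nu,\varepsilon)$. ∎

## Appendix F: Proof of Theorem 6

Both $D$ and $d_{L_0}$ are unchanged by $(s,g)\mapsto(-s,-g)$. The two factors in equation E.1 are nonnegative and nondecreasing in $g$, so clipping does not increase $D$. Hence
$$d_{L_0}(H,\bar G)\le\gamma^*_{L_0}D(H,\bar G)\le\gamma^*_{L_0}D(H,G),$$
and part 1 follows from theorem 5.

For part 2, choose distinct $s,g\in(-B,B)$ with $d_{L_0}(s,g)/D(s,g)>a$. By symmetry we may assume that $b(g)=F(g)(B-g)$. Let $\mathcal X=\{s,g,B\}\times\mathcal U$, with $H$ the first coordinate. Under $\mu$, let $H=s$ with probability $t$ and $H=g$ otherwise. Under $N$, let $H=B$ and $y=-1$. In both cases $u$ is uniform and independent of the other variables.

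We choose $t$ to make $H$ and $y$ uncorrelated under $Q=(P+\kappa N)/(1+\kappa)$. Write $\Delta=s-g$ and $\Delta_F=F(s)-F(g)$. Centering $H$ at $g$ and $I(y=1)$ at $F(g)$ gives
$$(1+\kappa)^2\operatorname{Cov}_Q\big(H,I(y=1)\big)=(1+\kappa)\{t\Delta\Delta_F-\kappa b(g)\}-\{t\Delta+\kappa(B-g)\}\{t\Delta_F-\kappa F(g)\}.$$
The right side vanishes at $(t,\kappa)=(0,0)$, where its partial derivatives are $\Delta\Delta_F>0$ and $-b(g)$. By the implicit function theorem, for small $\kappa$ it has a zero
$$t=\frac{\kappa}{D(s,g)}+O(\kappa^2)\in(0,1).$$

Let $\mathcal H$ consist of the constant $1$ and the functions $\chi_j(H/B,u)$ of lemma 2. Then $H\in\mathcal S[\mathcal H]$. Each hypothesis is uncorrelated with $y$ under $Q$. Since both are binary, each hypothesis is independent of $y$. With $q=Q(y=1)$, the edge at a constant predictor $c$ is therefore
$$e_L(Q,c,h)=v_L(c)\{q-F(c)\}\,E_Q[h].$$
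Every hypothesis other than the constant has $|E_Q[h]|<1$. So, unless zero is already terminal, the exact weak learner first chooses the constant, and the line search ends at $F^{-1}(q)$. In either case the algorithm stops at $G=F^{-1}(q)$, whatever the loss.

As $\varepsilon\to0$, this constant tends to $g$, so it lies in $(-B,B)$ for small $\varepsilon$. Its change of risk is at least
$$t\,d_{L_0}(s,F^{-1}(q))=\kappa\Big\{\frac{d_{L_0}(s,g)}{D(s,g)}+o(1)\Big\}\ge a\kappa.\qquad∎$$

## Appendix G: Proofs of Theorems 7 and 8

Throughout, $L=L_{\rho,B}$ and $L(0)=0$.

**Proof of Theorem 7.** Let $\mathcal R(\alpha)=R_L(Q,H+\sum_t\alpha_th_t)$. This is a continuously differentiable function of finitely many variables. We first show that it tends to infinity with $\|\alpha\|_1$.

Since $L'(z)\le1/(B-z)$ for $z\le0$, we have $L(z)\ge-\log(1+|z|/B)$ for all $z$. Since $L'(z)=e^{2\rho(z)}/(B+z)$ for $z\ge B$, we have $L(z)/\log z\to\infty$ as $z\to\infty$.

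By linear independence, the sign vectors $(h_t(x))_t$ that occur with positive $\mu$-probability span the coefficient space. So there are $c_0,p_0>0$ such that, for each $\alpha$, the inequality $|\sum_t\alpha_th_t|\ge c_0\|\alpha\|_1$ holds with $\mu$-probability at least $p_0$. Under $P$, each label has conditional probability at least $F(-B)$. For large $\|\alpha\|_1$ it follows that
$$\mathcal R(\alpha)\ge(1-\varepsilon)p_0F(-B)\,L(c_0\|\alpha\|_1-B)-\log(2+\|\alpha\|_1/B)\longrightarrow\infty.$$

Thus every line search ends, and the iterates stay in a compact sublevel set. The gradient is uniformly continuous on a compact neighborhood of this set. Hence, for each $e_0>0$, there is $\delta>0$ such that an absolute edge of at least $\theta e_0$ stays above $\theta e_0/2$ over a step of length $\delta$. Every round in which the largest absolute edge is at least $e_0$ then lowers $\mathcal R$ by at least $\delta\theta e_0/2$. There can be only finitely many such rounds. So every limit point of the iterates is terminal, and the claim follows from theorem 5 and continuity. ∎

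**Proof of Theorem 8.** The optimization step follows the analysis of the nonconvex Frank-Wolfe method by Lacoste-Julien (2016). Let
$$\mathcal C=\Big\{H^{(0)}+\sum_t\alpha_th_t:\|\alpha\|_1\le A\Big\}.$$
This set contains $H$ and all iterates. Its elements satisfy $|G-H|\le2A$, and $|U_m|\le2A$. Therefore
$$R_L(\widehat Q,H^{(m)})\le R_L(\widehat Q,H^{(m-1)})-\frac{\eta_m}{\sqrt M}+\frac{2KA^2}{M}.$$
The total decrease of the risk is at most $KA$, because $|H^{(M)}-H^{(0)}|\le A$. Summing over $m$ gives $\min_m\eta_m\le c/\sqrt M$. At the minimizing index, the guarantee of the weak learner gives
$$E_{\widehat Q}[\phi_{\widehat H}]=\eta_m+e_L\big(\widehat Q,\widehat H,\,H-H^{(0)}-Ah^{(m)}\big)\le\frac c{\sqrt M}+A\tau.$$
By equation D.1, $\phi_{\widehat H}\ge-1$ at every inserted sample. The average over the clean samples thus satisfies
$$\frac1n\sum_{i=1}^n\phi_{\widehat H}(x_i,y_i)\le\kappa+(1+\kappa)\Big(\frac c{\sqrt M}+A\tau\Big).\tag{G.1}$$

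We use two standard facts about the Rademacher complexity $E\sup_\phi n^{-1}\sum_i\sigma_i\phi(x_i,y_i)$ (Mohri, Rostamizadeh, & Talwalkar, 2018, theorem 3.3 and lemma 5.7). First, suppose that a class takes values in an interval of length $l$. Then, with probability at least $1-\delta$, no expectation exceeds its sample mean by more than twice the complexity plus $l\sqrt{\log(1/\delta)/(2n)}$. Second, applying a $K'$-Lipschitz map at each sample point multiplies the complexity by at most $K'$.

For $G\in\mathcal C$, we have $|\phi_G|\le2AK$, and $\phi_G(x,y)$ is a $K(1+2A)$-Lipschitz function of $G(x)$. The class $\mathcal C$ has complexity $A\mathfrak R_n$. So, with probability at least $1-\delta$, every $G\in\mathcal C$ satisfies
$$E_P[\phi_G]\le\frac1n\sum_{i=1}^n\phi_G(x_i,y_i)+2c\,\mathfrak R_n+c\sqrt{\frac{8\log(1/\delta)}n}.$$
The left side equals $E_\mu[D(H,G)]$ by equation D.1. Taking $G=\widehat H$ and using inequality G.1 completes the proof. ∎

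## References

Bianco, A. M., & Yohai, V. J. (1996). Robust estimation in the logistic regression model. In H. Rieder (Ed.), *Robust statistics, data analysis, and computer intensive methods* (pp. 17–34). New York: Springer.

Blanc, G. (2026). *Robust learning with optimal error*. arXiv:2604.02555.

Bühlmann, P., & Yu, B. (2003). Boosting with the $L_2$ loss: Regression and classification. *Journal of the American Statistical Association, 98*, 324–339.

Domingo, C., & Watanabe, O. (2000). MadaBoost: A modification of AdaBoost. In *Proceedings of the 13th Conference on Computational Learning Theory*. San Francisco: Morgan Kaufmann.

Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly, 3*, 95–110.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences, 55*, 119–139.

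Friedman, J. H., Hastie, T., & Tibshirani, R. (2000). Additive logistic regression: A statistical view of boosting. *Annals of Statistics, 28*, 337–407.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J., & Stahel, W. A. (1986). *Robust statistics: The approach based on influence functions*. New York: Wiley.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics, 35*, 73–101.

Kakade, S. M., Kalai, A. T., Kanade, V., & Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in neural information processing systems, 24*.

Kanamori, T. (2010). Deformation of log-likelihood loss function for multiclass boosting. *Neural Networks, 23*, 843–864.

Kanamori, T., Takenouchi, T., Eguchi, S., & Murata, N. (2007). Robust loss functions for boosting. *Neural Computation, 19*, 2183–2244.

Künsch, H. R., Stefanski, L. A., & Carroll, R. J. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. *Journal of the American Statistical Association, 84*, 460–466.

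Lacoste-Julien, S. (2016). *Convergence rate of Frank-Wolfe for non-convex objectives*. arXiv:1607.00345.

Li, A. H., & Bradic, J. (2018). Boosting in the presence of outliers: Adaptive classification with nonconvex loss functions. *Journal of the American Statistical Association, 113*, 660–674.

Long, P. M., & Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning, 78*, 287–304.

Long, P. M., & Servedio, R. A. (2011). Learning large-margin halfspaces with more malicious noise. In *Advances in neural information processing systems, 24*.

Masnadi-Shirazi, H., & Vasconcelos, N. (2008). On the design of loss functions for classification: Theory, robustness to outliers, and SavageBoost. In *Advances in neural information processing systems, 21* (pp. 1049–1056).

Mohri, M., Rostamizadeh, A., & Talwalkar, A. (2018). *Foundations of machine learning* (2nd ed.). Cambridge, MA: MIT Press.

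Reid, M. D., & Williamson, R. C. (2010). Composite binary losses. *Journal of Machine Learning Research, 11*, 2387–2422.
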